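# A SHARP THRESHOLD FOR THE UNIFORM CONVERGENCE OF ENERGY-BASED MULTILEVEL QUANTIZATION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Emelianenko proved uniform convergence of a multilevel scheme for centroidal Voronoi tessellations (CVTs) with nearly constant densities in one dimension. This paper treats the planar problem, on a $60^\circ$ rhombus with fixed boundary generators at spacing $h$. Suppose that $\|\rho-1\|_{C^s}\le\delta h^{2-s}$ for some $s\in[0,2]$, with $\delta$ a small absolute constant. Then a multilevel scheme for the quantization energy, started by nested iteration, converges to a locally optimal CVT at a rate independent of the number of generators. The exponent is sharp in the sense of computational complexity. If the bound is relaxed to $h^{2-s-\gamma}$ for any $\gamma>0$, it is CLS-hard to find, to an accuracy given in binary, a CVT whose energy does not exceed that of the hexagonal configuration. The reason is that such densities reproduce, to exponential accuracy, the landscape of any coercive polynomial of bounded degree.

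**Key words.** Optimal quantization, centroidal Voronoi tessellations, multilevel method, uniform convergence, computational complexity

## 1. Introduction

A vector quantizer replaces each point of a domain $\Omega$ by one of finitely many generators $Z=\{z_i\}$. The best rule sends a point to its nearest generator, and so divides $\Omega$ into Voronoi regions $V_i$. Let $d_Z$ be the distance to $Z$. For a density $\rho$, the *energy* of the quantizer and its gradient are

$$\mathcal H_\rho(Z)=\int_\Omega\rho\,d_Z^2\,dy,\qquad \nabla_{z_i}\mathcal H_\rho=2\int_{V_i}(z_i-y)\rho(y)\,dy. \tag{1.1}$$

At a critical point, each generator is the centroid of its region. Such a configuration is a *centroidal Voronoi tessellation* (CVT). We refer to [8] for the theory and for applications in compression and mesh generation.

Lloyd's iteration, the classical way to compute a CVT, slows down as the number $k$ of generators grows [7]. Du and Emelianenko [6] studied an energy-based multilevel scheme instead. They proved that its rate is independent of $k$ in one dimension, for densities $1+\epsilon g$ with $g\in C^1$ and $\epsilon$ of the order of the mesh size. They observed the same behavior on a parallelogram and left its proof open. Multilevel methods in the plane have also been studied numerically [5, 15], but we know of no proof of uniform convergence beyond one dimension.

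Two questions thus arise. Does uniform convergence hold in the plane? Is the restriction on $\epsilon$ a weakness of the analysis, or a feature of the problem? We answer both on a $60^\circ$ rhombus whose boundary generators are fixed at spacing $h\approx k^{-1/2}$, just as the two ends of the interval are fixed in [6].

First, let $\delta$ be a small absolute constant and suppose that

$$\|\rho-1\|_{C^s}\le\delta h^{2-s}\quad\text{for some } s\in[0,2]. \tag{1.2}$$

Then a multilevel scheme with a nested start converges uniformly to a locally optimal CVT (Theorem 3.6). The case $s=1$ is the planar form of the hypothesis of [6]. The case $s=2$ is a class of densities that does not shrink with $k$.

Second, fix any $\gamma>0$ and suppose only that

$$\|\rho-1\|_{C^s}\le h^{2-s-\gamma}\quad\text{for all } s\in[0,2]. \tag{1.3}$$

Then descending from the hexagonal configuration to a CVT, to an accuracy given in binary, is CLS-hard (Theorem 4.5). Here $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is the class for which the search for a fixed point of general gradient descent is complete [11]. Unless all of CLS is solvable in polynomial time, no such descent method with polynomial cost per cycle converges uniformly on the class (1.3), or even with factor $1-k^{-C}$. In this sense the restriction $\epsilon=O(h)$ has the right exponent in the plane. The hardness follows from a universality theorem for the energy landscape (Theorem 4.4). The hard densities depend on $k$.

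Several ingredients come from earlier work. Caglioti, Golse and Iacobelli [3] treated deformations of the hexagonal lattice as an elastic problem in the continuum limit; see [1, 16] for the BCC lattice. The energy of a triangle was computed in [10]. We use the hexagon theorem [13, 18] in a stable form close to that of Gruber [14]. The construction of a discrete equilibrium from a continuum one follows the Cauchy–Born theory [9], and the convergence argument follows Tai and Xu [21]. The idea of correcting approximate eigenfunctions to obtain an exact degeneracy goes back to Colin de Verdière [4]. Our reduction starts from the theorem of Fearnley, Goldberg, Hollender and Savani [12] on quadratic programs. The known NP-hardness of planar $k$-means [17] concerns global minima for point masses, whereas we deal with critical points for nearly constant densities.

Section 2 describes the algorithm. Section 3 proves uniform convergence, and section 4 proves that the threshold is sharp. Section 5 concludes.

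## 2. The energy-based multilevel algorithm

Let $\Omega$ be the rhombus spanned by $\mathbf n_1=(1,0)$ and $\mathbf n_2=(1/2,\sqrt3/2)$, and put $\mathbf n_3=\mathbf n_2-\mathbf n_1$. Let $\mathcal T_j$ be its equilateral triangulation of side $h_j=2^{-j}$, and let $h=h_J$. The nodes of $\mathcal T_J$ form the *hexagonal configuration* $Z^\circ$.

A configuration consists of the boundary nodes of $\mathcal T_J$, which are fixed, and $k=(2^J-1)^2$ free generators in $\Omega$. It is an *$\varepsilon$-CVT* if the generators are distinct and each free one is within $\varepsilon$ of the centroid of its region. Densities are restrictions of functions on $\mathbb R^2$, where their Hölder norms are taken.

**Descent problem.** Given $Z^\circ$, $\rho$ and $\varepsilon>0$, find an $\varepsilon$-CVT $Z$ with $\mathcal H_\rho(Z)\le\mathcal H_\rho(Z^\circ)+\varepsilon$.

In complexity statements, $\rho$ is a piecewise polynomial of bounded degree on explicitly listed polygons. All numbers lie in $\mathbb Q(\sqrt3)$ and are written in binary.

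### 2.1. Space decomposition

Let $X_j$ be the space of continuous, piecewise linear vector fields on $\mathcal T_j$ that vanish on $\partial\Omega$, and let $X=X_J$. A field $u\in X$ defines the configuration $Z(u)=\{x+u(x):x\in Z^\circ\}$. We put

$$E_\rho(u)=h^{-2}\mathcal H_\rho(Z(u)),\qquad \mathcal K=\{u\in X:\|\nabla u\|_\infty\le\kappa\},$$

where $\kappa$ is a small absolute constant. We use the norms $\|v\|=\|\nabla v\|_{L^2}$ and $|v|_j=h_j^{-1}\|v\|_{L^2}$. For $v\in X_j$, the inverse and discrete Sobolev inequalities give

$$\|v\|\le C|v|_j,\qquad \|\nabla v\|_\infty\le Ch_j^{-1}\|v\|,\qquad \|v\|_\infty\le C\sqrt j\,\|v\|. \tag{2.1}$$

Color the nodes of each $\mathcal T_j$ with three colors so that neighbors differ. The hat functions of one level and one color have nonoverlapping supports. Their vector multiples span a subspace on which $\|\cdot\|$ and $|\cdot|_j$ are uniformly equivalent. List these subspaces from fine to coarse as $Y_1,\dots,Y_{3J}$, and let $j(l)$ be the level of $Y_l$. By the multilevel norm equivalence [19], every $v\in X$ has a decomposition

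$$v=\sum_l v_l,\qquad v_l\in Y_l,\qquad \sum_l|v_l|_{j(l)}^2\le C\|v\|^2. \tag{2.2}$$

### 2.2. Description of the algorithm

The scheme is a successive correction method like that of [6]. We apply it to the energy itself, rather than to the preconditioned functional used there.

**ALGORITHM 2.1. Successive correction $V(1,0)$ scheme with nested start**

*One cycle.* For $l=1,\dots,3J$ and each hat function $\psi$ of $Y_l$, replace $u$ by $u+\alpha\psi$. Here $\alpha\in\mathbb R^2$ minimizes $E_\rho(u+\alpha\psi)$ subject to $u+\alpha\psi\in\mathcal K$.

*Method.*

1. Set $u=0\in X_1$.
2. For $j=1,\dots,J-1$, perform $n_0$ cycles for the problem with $J$ replaced by $j$, and regard the result as an element of $X_{j+1}$.
3. Call the outcome $u_0$. Obtain $u_n$ from $u_{n-1}$ by one cycle on level $J$.

Each triangle of $\mathcal T_J$ enters at most $3J$ of the two-variable problems in a cycle, so their total size is $O(k\log k)$.

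## 3. The uniform convergence theory

In this section $C$ and $c$ denote positive absolute constants, and $\rho$ satisfies (1.2). Convolution with an even mollifier of width $h$ gives

$$\rho=1+g_1+g_2,\qquad \|g_1\|_{C^2}\le C\delta,\qquad \|g_2\|_\infty\le C\delta h^2. \tag{3.1}$$

The same splitting is valid on every coarser level.

### 3.1. Technical lemmas

For constant density, the energy is exactly a finite element energy of nonlinear elasticity. Write a $2\times2$ matrix in complex form, $Fz=\alpha z+\beta\bar z$, and define

$$W(F)=\frac{\det F}{12}\sum_{l=1}^3|F\mathbf n_l|^2-\frac{1}{9\det F}\prod_{l=1}^3|F\mathbf n_l|^2,\qquad \overline W(F)=W(F)-\frac5{18}\det F+\frac5{36}.$$

**LEMMA 3.1.** *For $u\in\mathcal K$, every point of a deformed triangle is nearest to one of its three vertices. Moreover, $E_1(u)=\int_\Omega W(I+\nabla u)$ and $E_1(u)-E_1(0)=\int_\Omega\overline W(I+\nabla u)$, where*

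$$\overline W(F)=\frac5{36}(\det F-1)^2+(\det F)^2\Big(\frac16|\beta/\alpha|^2+O(|\beta/\alpha|^3)\Big). \tag{3.2}$$

*The Hessian of $E_1$ at $0$ is*

$$a(v,v)=\int_\Omega\mu|\nabla v|^2+\lambda(\operatorname{div}v)^2,\qquad \mu=\frac1{12},\quad\lambda=\frac5{18}.$$

*Proof.* A point of $T\in\mathcal T_J$ is within $h/\sqrt3$ of a vertex of $T$, and at least $\sqrt3h/2$ from all other nodes. The map $\mathrm{id}+u$ is a homeomorphism of $\Omega$ that changes distances by factors in $[1-\kappa,1+\kappa]$. This gives the first claim.

An acute triangle with area $A$, sides $l_1,l_2,l_3$ and circumradius $R$ contributes $A(l_1^2+l_2^2+l_3^2-4R^2)/12$ to $\mathcal H_1$ [10, (5)]. Since $R=l_1l_2l_3/(4A)$, we obtain the formula with $W$. The formula with $\overline W$ follows from $\int\det(I+\nabla u)=|\Omega|$.

To expand $W/\det^2$ we may take $\alpha=1$, by homogeneity and rotation invariance. With $S=1+|\beta|^2$,

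$$\det F=1-|\beta|^2,\qquad \sum|F\mathbf n_l|^2=3S,\qquad \prod|F\mathbf n_l|^2=S^3-3S|\beta|^2+2\operatorname{Re}\beta^3.$$

Hence $W/\det^2=5/36+|\beta|^2/6+O(|\beta|^3)$, which is (3.2). Finally, $\beta=\bar\partial u$ for $F=I+\nabla u$, and $\int|\bar\partial u|^2=\|u\|^2/4$ because $\int\det\nabla u=0$. This gives the Hessian. □

We next include the density. Cut each deformed triangle into the six right triangles spanned by a vertex, an edge midpoint and the circumcenter. Parametrize each of them affinely by a fixed triangle. With $x_T$ the barycenter of $T$, this gives

$$E_{1+g_1}(u)=\sum_T|T|\,\mathcal W_T\big(\nabla u|_T,\,x_T+u(x_T)\big),$$

$$\mathcal W_T(G,y)=\int w_T(G,\zeta)\big[1+g_1(y+h\pi_T(G,\zeta))\big]\,d\zeta.$$

The functions $w_T$ and $\pi_T$ are smooth in $G$ and depend on $T$ only through its orientation. Also $\int w_T\,d\zeta=W(I+G)$. Put $\mathcal W(G,y)=(1+g_1(y))W(I+G)$, and let $\partial$ denote the derivative in $(G,y)$. Differentiation under the integral shows that

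$$|\partial^2(\mathcal W_T-W(I+G))|\le C\delta,\qquad |\partial(\mathcal W_T-\mathcal W)|+|\partial\,\partial_G(\mathcal W_T-\mathcal W)|\le C\delta h. \tag{3.3}$$

**LEMMA 3.2.** *For $u,u'\in\mathcal K$ and $v\in X$,*

$$|\langle E_{g_2}'(u),v\rangle|\le C\delta h\|v\|_{L^2},\qquad |\langle E_{g_2}'(u)-E_{g_2}'(u'),v\rangle|\le C\delta\|u-u'\|_{L^2}\|v\|_{L^2}. \tag{3.4}$$

*If $\kappa$ and $\delta$ are small, then $E=E_\rho$ satisfies*

$$|\langle E'(u)-E'(u'),v\rangle-a(u-u',v)|\le\frac1{24}\|u-u'\|\,\|v\|. \tag{3.5}$$

*In particular, $E$ is strongly convex on $\mathcal K$ with modulus $1/24$.*

*Proof.* The region of a free generator is a hexagon of diameter $O(h)$. Its vertices are uniformly Lipschitz functions of that generator and its six neighbors. So $\int_{V_i}(z_i-y)g_2$ is bounded by $C\delta h^5$, and is $C\delta h^4$-Lipschitz in these seven points. With (1.1), this gives (3.4). By (3.3), (3.4), Lemma 3.1 and Poincaré's inequality, the left side of (3.5) is at most $C(\kappa+\delta)\|u-u'\|\|v\|$. □

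We now fix $\kappa$. The next result shows that the constraint in $\mathcal K$ is inactive at the minimizer.

**PROPOSITION 3.3.** *For small $\delta$ there is a field $\bar u$, depending only on $g_1$, with $\|\bar u\|_{H^2}\le C\delta$ and the following property. The minimizer $u^*$ of $E$ on $\mathcal K$ satisfies*

$$\|u^*-\bar u\|\le C\delta h,\qquad \|\nabla u^*\|_\infty\le C\delta\le\kappa/2.$$

*Proof.* Since $\Omega$ is convex, $\mathcal L=-\mu\Delta-\lambda\nabla\operatorname{div}$ is an isomorphism from $H^2\cap H_0^1$ to $L^2$ [2]. Let $\Delta_0$ be the Dirichlet Laplacian in the oblique coordinates in which $\Omega$ is a square. By odd reflection, it is an isomorphism from $W^{2,p}\cap W^{1,p}_0$ to $L^p$ for $1<p<\infty$. Thus $\mathcal L\Delta_0^{-1}$ is bounded on all these $L^p$ and invertible on $L^2$. By Šneĭberg's theorem [20], the set of $p$ for which such an operator is invertible is open. Fix $p>2$ in this set, so that $W^{2,p}\subset C^1$.

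The Euler–Lagrange equation of $\int\mathcal W(\nabla u,x+u)$ has the form

$$\mathcal Lu=\big[(1+g_1(x+u))W''(I+\nabla u)-W''(I)\big]\nabla^2u+\Gamma(\nabla u)\nabla g_1(x+u),$$

with $\Gamma$ smooth. The right side has $L^p$ norm at most $C\delta$ at $u=0$. It is $C(\delta+t)$-Lipschitz on the ball of small radius $t$ in $W^{2,p}$. The contraction principle gives a solution $\bar u$ with zero boundary values and $\|\bar u\|_{W^{2,p}}\le C\delta$.

The interpolant $u_I\in X$ of $\bar u$ satisfies $\|u_I-\bar u\|\le C\delta h$ and $\|\nabla u_I\|_\infty\le C\delta$. Subtract the weak equation for $\bar u$ from $\langle E'(u_I),v\rangle$. The derivative $\partial\mathcal W$ is $C$-Lipschitz in $G$ and $C\delta$-Lipschitz in $y$. So (3.3) and (3.4) give $|\langle E'(u_I),v\rangle|\le C\delta h\|v\|$ for $v\in X$. By strong convexity and the minimality of $u^*$,

$$\tfrac1{24}\|u_I-u^*\|^2\le\langle E'(u_I)-E'(u^*),u_I-u^*\rangle\le\langle E'(u_I),u_I-u^*\rangle.$$

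Hence $\|u_I-u^*\|\le C\delta h$, and (2.1) completes the proof. □

Define the convex set

$$\mathcal B=\{u\in\mathcal K:E(u)-E(u^*)\le c_0h^2\}.$$

On $\mathcal B$ we have $\|u-u^*\|^2\le48c_0h^2$. By (2.1), we can fix $c_0>0$ so that $\|\nabla u\|_\infty\le3\kappa/4$ on $\mathcal B$. The energy satisfies a strengthened Cauchy–Schwarz inequality there.

**LEMMA 3.4.** *Let $u,u+e\in\mathcal B$, $e\in X_j$ and $v\in X_i$, with $j\le i\le J$. Then*

$$|\langle E'(u+e)-E'(u),v\rangle|\le C\,2^{-(i-j)/4}|e|_j|v|_i.$$

*Proof.* The contribution of $g_2$, and the terms in which $v$ is not differentiated, are bounded by $C\|e\|\|v\|_{L^2}\le Ch_i|e|_j|v|_i$. What remains is $\int S:\nabla v$, where

$$S|_T=\int_0^1\big[\partial_G^2\mathcal W_T\,\nabla e+\partial_y\partial_G\mathcal W_T\,e(x_T)\big]\,dt$$

and the derivatives are evaluated along $u+te$.

Let $m=\lceil(i+j)/2\rceil$, and let $T'\in\mathcal T_m$ contain $T$. Define $S_m$ by replacing $\mathcal W_T$ by $\mathcal W$, $x_T$ by $x_{T'}$, and $\nabla u$ by its mean over $T'$. Then $S_m$ is constant on each $T'$, and $\|S_m\|_{L^2}\le C|e|_j$.

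Since $\|u-\bar u\|\le Ch$ and $\|\bar u\|_{H^2}\le C$, averaging changes $\nabla u$ by at most $Ch_m$ in $L^2$. The function $\partial\,\partial_G\mathcal W$ is Lipschitz. Therefore (3.3) and (2.1) give

$$\|S-S_m\|_{L^2}\le Ch_m\|\nabla e\|_\infty\le C(h_m/h_j)|e|_j.$$

For the main term, integrate by parts on each $T'$ and use $\int_{\partial T'}|v|\le C(h_m/h_i)^{1/2}\|v\|_{L^2(T')}$. We get

$$\Big|\int S_m:\nabla v\Big|\le C(h_i/h_m)^{1/2}|e|_j|v|_i.$$

The choice of $m$ gives the claim. □

The last lemma rules out configurations of low energy outside $\mathcal K$.

**LEMMA 3.5.** *There is an absolute $\tau_0>0$ such that every configuration with $\mathcal H_1(Z)-\mathcal H_1(Z^\circ)\le\tau_0h^4$ is of the form $Z(u)$, with $u\in\mathcal K$ and*

$$h^2\|u\|^2\le48\big(\mathcal H_1(Z)-\mathcal H_1(Z^\circ)\big). \tag{3.6}$$

*Proof.* Rescale so that $h=1$. Extend $Z$ periodically with period cell $\Omega$, which does not increase the energy. There are at most $4^J$ Voronoi cells per period. Denote their areas by $A_i$, their numbers of sides by $\nu_i$, and their second moments about their generators by $I_i$. Euler's formula gives $\sum(\nu_i-6)\le0$.

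The polygon moment inequality [13, 18] states that

$$I_i\ge c_{\nu_i}A_i^2,\qquad c_\nu=\frac1{2\nu}\Big(\frac13\tan\frac\pi\nu+\cot\frac\pi\nu\Big),$$

with equality only for a regular polygon centered at the generator. Let $A_0=\sqrt3/2$, so that $\mathcal H_1(Z^\circ)=4^Jc_6A_0^2$. Put

$$\Delta_i=I_i-2c_6A_0A_i+c_6A_0^2+c_6^2A_0^2\,\frac{\nu_i-6}{20}.$$

Then $\sum\Delta_i\le\tau_0$. Minimizing over $A_i$ gives

$$\Delta_i\ge c_6^2A_0^2\Big(\frac1{c_6}-\frac1{c_{\nu_i}}+\frac{\nu_i-6}{20}\Big).$$

For $\nu=3,4,5,6$, the values of $1/c_\nu$ are $5.196\ldots$, $6$, $6.1783\ldots$ and $6.2353\ldots$, and $1/c_\nu<2\pi$ for all $\nu$. So the bracket exceeds $0.002$ unless $\nu_i=6$, in which case it vanishes. For small $\tau_0$ every cell is thus a hexagon, and

$$(I_i-c_6A_i^2)+c_6(A_i-A_0)^2\le\tau_0.$$

Such convex cells have bounded diameter. By compactness and the equality case, they are uniformly close to centered regular hexagons of area $A_0$ as $\tau_0\to0$.

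It follows that the Delaunay triangulation consists of nearly equilateral triangles of side nearly $1$, six at each vertex. A triangulation of the plane with all degrees six is isomorphic to the regular one. Consecutive boundary nodes are at distance exactly $1$, so they are adjacent. The angles then force three triangles inside $\Omega$ at each boundary node, except for one or two at the corners. Hence the isomorphism can be chosen to fix the boundary nodes.

So $Z=Z(u)$, and $I+\nabla u$ is close to a rotation on each triangle. The Delaunay triangles are acute, so the formulas of Lemma 3.1 apply. By (3.2), $\overline W(I+\nabla u)\ge|\bar\partial u|^2/12$. Integration gives (3.6), and (2.1) gives $u\in\mathcal K$. □

### 3.2. Uniform convergence theorem

**THEOREM 3.6.** *There are absolute constants $\kappa,\delta,n_0,C$ and $q<1$ such that the following holds for every $J$ and every density satisfying (1.2). The configuration $Z(u^*)$ is a CVT and a strict local minimizer, with energy at most $\mathcal H_\rho(Z^\circ)$. The iterates of Algorithm 2.1, with $d_n=E(u_n)-E(u^*)$, satisfy*

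$$d_n\le q\,d_{n-1},\qquad \|u_n-u^*\|\le Chq^{n/2}.$$

We record a consequence before giving the proof.

**COROLLARY 3.7.** *Under (1.2), the descent problem is solvable in polynomial time. If (1.2) holds with $s=0$, then $Z(u^*)$ is the unique optimal quantizer.*

### 3.3. Proof of Theorem 3.6 and Corollary 3.7

The first assertion follows from Proposition 3.3, strong convexity, and $0\in\mathcal K$.

Consider a cycle that starts at $u^0\in\mathcal B$. Let $u^l=u^{l-1}+e_l$ be the iterate after $Y_l$ has been treated. The energy decreases, so all iterates stay in $\mathcal B$ and the constraint is never active. Since $E$ is a sum over triangles, the corrections within $Y_l$ do not interact. Thus $E'(u^l)$ vanishes on $Y_l$. Write $d$ and $d'$ for the energy errors before and after the cycle. Strong convexity gives

$$d-d'\ge\frac1{48}\sum_l\|e_l\|^2\ge c\sum_l|e_l|_{j(l)}^2.$$

Decompose $v=u^{3J}-u^*$ as in (2.2). By convexity and Lemma 3.4,

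$$\begin{aligned}d'\le\langle E'(u^{3J}),v\rangle&=\sum_l\sum_{l'>l}\langle E'(u^{l'})-E'(u^{l'-1}),v_l\rangle\\&\le C\sum_{l<l'}2^{-(j(l)-j(l'))/4}|e_{l'}|_{j(l')}|v_l|_{j(l)}\le C(d-d')^{1/2}\|v\|.\end{aligned}$$

As $\|v\|^2\le48d'$, we obtain $d'\le C(d-d')$. So $d'\le qd$ with $q=C/(1+C)$.

It remains to show that each level starts in its own set $\mathcal B$. Let $u_j^*$ be the minimizer on level $j$. On level $1$ the initial energy error is at most $C\delta^2$. If level $j$ starts in $\mathcal B$, then its output $u$ satisfies

$$\|u-u_{j+1}^*\|\le\|u-u_j^*\|+\|u_j^*-\bar u\|+\|\bar u-u^*_{j+1}\|\le C(q^{n_0/2}+\delta)h_{j+1}.$$

By (3.5), level $j+1$ starts in $\mathcal B$ if $n_0$ is large and $\delta$ is small. This proves the theorem.

For the corollary we avoid exact minimization. Replace a cycle by the step $u\mapsto u-w$, where $a(w,\cdot)=E'(u)$. By (3.5), this step halves the distance to $u^*$ in the norm defined by $a$, whenever that distance is at most $ch$. The same nested start applies. For piecewise polynomial $\rho$, each step takes polynomial time, and a contraction tolerates rounding. So $O(\log(k/\varepsilon))$ steps solve the descent problem.

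Finally, let $\|\rho-1\|_\infty\le\delta h^2$. Then $\mathcal H_\rho(Z)\le\mathcal H_\rho(Z^\circ)$ implies $\mathcal H_1(Z)-\mathcal H_1(Z^\circ)\le C\delta h^4$. By Lemma 3.5, every optimal quantizer comes from $\mathcal K$, and so it equals $Z(u^*)$. □

## 4. Sharpness of the threshold

We now build a prescribed polynomial in $n\ge2$ variables into the energy. Small changes of the density near the Voronoi edges act as a potential on the displacement field. A suitable potential cancels the elastic stiffness in exactly $n$ directions. Further changes then prescribe the Taylor polynomial of the energy in those directions.

Fix an even integer $D\ge4$ and, without loss of generality, a rational $\gamma\in(0,1)$. Let $r$ be the power of two with $h^{\gamma/3}\le r<2h^{\gamma/3}$.

A quantity is *moderate* if it is at most $(nJ)^C$, where $C$ depends only on $D$. The letter $M$ denotes a moderate bound that may change from line to line. We impose finitely many conditions of the form $M\sqrt r\le1$. They all hold for $J=\lceil C_*\log n\rceil$ with $C_*=C_*(D,\gamma)$ large. We fix this $J$, so $k$ is polynomial in $n$. By (2.1), $\|v\|_\infty\le M\|v\|$ on $X$.

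### 4.1. Technical lemmas

For an interior edge $e$ of $\mathcal T_J$, let $x_e$ be its midpoint and $\mathbf n_e\in\{\mathbf n_1,\mathbf n_2,\mathbf n_3\}$ its direction. Put $\ell_ev=\mathbf n_e\cdot v(x_e)$. A *local functional* is an expression

$$\Lambda(v)=h^2\sum_ef_e(\ell_ev),$$

where the $f_e$ are polynomials of degree at most $D$ with $f_e(0)=0$. We write $|\Lambda|$ for the largest absolute value of their coefficients, and require it to be moderate.

**LEMMA 4.1.** *For every moderate $M_1$ there is a moderate $M_0$ such that the following holds for any moderate $M_2$. Let $|\Lambda|\le M_1$, with all $f_e$ monic of degree $D$. Then there is an explicit piecewise polynomial density $\rho\in C^2$ with these properties.*

(i) $\|\rho-1\|_{C^s}\le\frac12h^{2-s-\gamma}$ *for all $s\in[0,2]$.*

(ii) *If $\mathcal H_\rho(Z)\le\mathcal H_\rho(Z^\circ)+r^2h^4$, then $Z=Z(rhv)$ with $\|v\|\le M_0$.*

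(iii) *On the ball $\|v\|\le M_2$,*

$$F(v):=\frac{\mathcal H_\rho(Z(rhv))-\mathcal H_\rho(Z^\circ)}{r^2h^4}=\tfrac12a(v,v)+\Lambda(v)+\mathcal E_0(v)+\mathcal E_\Lambda(v).$$

*Here $\mathcal E_0$ is independent of $\Lambda$, and $\mathcal E_\Lambda$ is defined for all local $\Lambda$ and linear in $\Lambda$. Both vanish at $0$ together with their gradients. Their $C^{D+2}$ norms are at most $Mr$ and $Mr|\Lambda|$, respectively.*

*Proof.* Near the edge $e$ use the coordinates $y=x_e+h(t\,\mathbf n_e+\tau\,\mathbf n_e^\perp)$. Let $\chi$ be the multiple of $(1-64\tau^2)_+^5$ with integral $1$. Let $\vartheta$ be a $C^4$ spline with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a moderate $R$ to be chosen, put

$$G_e=-\tfrac12r^2h^4f_e(t/r)\,\vartheta\big(t/(rR)\big)\,\chi(\tau),\qquad G=\sum_eG_e,\qquad\rho=1+\Delta G.$$

The supports of the $G_e$ are disjoint thin rectangles around the middle parts of the Voronoi edges of $Z^\circ$. We have $\|\Delta G\|_{C^j}\le Mh^2(rh)^{-j}$ for $j=0,1,2$. Interpolation gives $\|\Delta G\|_{C^s}\le Mr^{-2}h^{2-s}$, which proves (i).

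For any configuration, $\Delta d_Z^2=4-\nu_Z$ in the sense of distributions. The measure $\nu_Z\ge0$ is carried by the Voronoi edges, with line density $2|z_i-z_j|$ on $V_i\cap V_j$. Testing against a fixed cutoff function shows that $\nu_Z(\Omega)\le C$. Testing against $G$ gives

$$\mathcal H_\rho(Z)=\mathcal H_1(Z)+4\int G-\int G\,d\nu_Z. \tag{4.1}$$

The last integral vanishes for $Z^\circ$, since $f_e(0)=0$. As $f_e$ is monic of even degree, $G\le Mr^2h^4$ with $M$ independent of $R$. The hypothesis of (ii) therefore gives $\mathcal H_1(Z)-\mathcal H_1(Z^\circ)\le Mr^2h^4$, and Lemma 3.5 proves (ii).

In (iii), the constant density contributes

$$(rh)^{-2}\int\overline W(I+rh\nabla v)=\tfrac12a(v,v)+\mathcal E_0(v).$$

Taylor's formula and the inequality $h\|\nabla v\|_\infty\le C\|v\|$ give the claims about $\mathcal E_0$.

The generators move by at most $Mrh$. So the only Voronoi edge that meets the support of $G_e$ is the one between the two ends of $e$, and it crosses the whole support. In the frame $(\mathbf n_e,\mathbf n_e^\perp)$, let $(m_1,m_2)=v(x_e)$, and let $(\delta_1,\delta_2)$ be the increment of $v$ along $e$. The bisector is

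$$\frac tr=m_1-\frac{\delta_2(\tau-rm_2)}{1+r\delta_1}.$$

Choose $R$ larger than the absolute value of the right side for $|\tau|\le1/8$ and $\|v\|\le M_2$. By (4.1), the edge contributes to $F$ exactly

$$h^2\,\frac{(1+r\delta_1)^2+r^2\delta_2^2}{1+r\delta_1}\int\chi(\tau)\,f_e\Big(m_1-\frac{\delta_2(\tau-rm_2)}{1+r\delta_1}\Big)\,d\tau. \tag{4.2}$$

Write this as $h^2f_e(\ell_ev)+h^2\Psi_e$, and put $\mathcal E_\Lambda=h^2\sum\Psi_e$. Since $f_e(0)=0$ and $\chi$ is even, $\Psi_e$ and its gradient vanish at the origin.

As a function of $(m_1,m_2,\delta_1,\delta_2)$, $\Psi_e$ has derivatives up to order $D+3$ bounded by $M|\Lambda|$, and it vanishes when $\delta_1=\delta_2=0$. Hence each term in a derivative of $\mathcal E_\Lambda$ is bounded using at least one edge increment, either of $v$ or of a direction of differentiation. The increments of a field $w$ have total size at most $Ch^{-1}\|w\|$. The $C^{D+2}$ norm of $\mathcal E_\Lambda$ is thus at most $Mh|\Lambda|\le Mr|\Lambda|$. □

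The next lemma is where the second dimension is used. Horizontal strips sliding horizontally can cross vertical strips sliding vertically, and any two such motions can be coupled at a crossing.

**LEMMA 4.2.** *Let $m$ be a moderate integer. There are a form $Q=a+(\text{a quadratic local functional})$, a linear map $U:\mathbb R^m\to X$, and a complement $Y_0$ of its range, such that*

$$\frac{|t|}M\le\|Ut\|\le M|t|,\qquad |Q(Ut,v)|\le Mr|t|\,\|v\|,\qquad Q(y,y)\ge\frac{\|y\|^2}M$$

*for $v\in X$ and $y\in Y_0$. For $1\le\alpha,\beta\le m$ and $1\le j<D$, there are homogeneous local functionals $\Lambda_\alpha^j$ and $\Lambda_{\alpha\beta}$, of degrees $j$ and $2$, with*

$$\Lambda_\alpha^j(Ut)=t_\alpha^j+O(Mr|t|^j),\qquad\Lambda_{\alpha\beta}(Ut)=t_\alpha t_\beta+O(Mr|t|^2).$$

*Proof.* We first work in $H^1_0(\Omega)^2$. Translate and dilate the Cartesian coordinates $(x,y)$ so that $\Omega$ contains $[-2,m+3]^2$. This preserves $a$ and $\|\cdot\|$, and changes other norms by moderate factors. Let $K=4J$ and

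$$b(x)=K\operatorname{dist}(x,[0,m+1])^4,\qquad\phi_1(x,y)=e^{-b(x)-K\sin^2\pi y},\qquad\phi_2(x,y)=\phi_1(y,x).$$

For $i=1,2$, write $\tilde\nabla v_i=(\tilde\partial_xv_i,\tilde\partial_yv_i)=\phi_i\nabla(v_i/\phi_i)$.

Let $R_\alpha=[-1,m+2]\times[\alpha-\frac14,\alpha+\frac14]$. Take a $C^2$ spline cutoff $\eta_\alpha$, with values in $[0,1]$, that is supported in $R_\alpha$ and equal to $1$ on $[-\frac34,m+\frac74]\times[\alpha-\frac16,\alpha+\frac16]$. On the rest of $R_\alpha$ we have $\phi_1\le e^{-K/4}\le h$. Put

$$U_\alpha=\big(\eta_\alpha(x,y)\phi_1,\ \eta_\alpha(y,x)\phi_2\big),\qquad \omega_1=1-\sum_\alpha\eta_\alpha,\qquad\omega_2(x,y)=\omega_1(y,x).$$

Let $\zeta_{\alpha\beta}\ge0$ be a bump of unit mass and moderate Lipschitz norm, supported within $1/K$ of the point $(\beta,\alpha)$. On its support $\phi_1,\phi_2\ge c$. Define

$$\begin{aligned}Q_0(v)=\int_\Omega\Big\{&\mu\big(|\tilde\nabla v_1|^2+|\tilde\nabla v_2|^2\big)+\lambda(\tilde\partial_xv_1+\tilde\partial_yv_2)^2\\&+2\lambda\big(b'(x)v_2\tilde\partial_yv_1+b'(y)v_1\tilde\partial_xv_2\big)+\frac{2\lambda^2}\mu\big(b'(x)^2v_2^2+b'(y)^2v_1^2\big)\\&+\omega_1v_1^2+\omega_2v_2^2+\sum_\alpha\zeta_{\alpha\alpha}\Big(\frac{v_1}{\phi_1}-\frac{v_2}{\phi_2}\Big)^2\Big\}.\end{aligned}$$

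*Form of $Q_0$.* The terms with two derivatives sum to $a(v,v)$. The terms of the type $v_i\,\partial v_i$ lose their derivative after integration by parts. The remaining terms with one derivative sum to

$$2\lambda b'(x)\,\partial_y(v_1v_2)+2\lambda b'(y)\,\partial_x(v_1v_2),$$

which has integral zero. Thus $Q_0(v)=a(v,v)+\int Vv\cdot v$, for a symmetric matrix field $V$ of moderate Lipschitz norm.

*Approximate kernel.* For $v=U_\alpha$, the quantities $\tilde\nabla v_i$ and $\omega_iv_i$ are $O(h)$. The quantities $b'(x)v_2$, $b'(y)v_1$ and $\zeta_{\beta\beta}(v_1/\phi_1-v_2/\phi_2)$ vanish. Hence the associated bilinear form satisfies $|Q_0(U_\alpha,w)|\le Mh\|w\|$ for all $w$.

*Coercivity.* By Young's inequality,

$$Q_0(v)\ge\int\frac\mu2\big(|\tilde\nabla v_1|^2+|\tilde\nabla v_2|^2\big)+\omega_1v_1^2+\omega_2v_2^2+\sum_\alpha\zeta_{\alpha\alpha}\Big(\frac{v_1}{\phi_1}-\frac{v_2}{\phi_2}\Big)^2.$$

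A unimodal weight $w$ with mode $x_0$, on an interval of length $l$, satisfies $\int|f-f(x_0)|^2w\le l^2\int|f'|^2w$. On $R_\alpha$ the weight $\phi_1^2$ is a product of two such weights, and Poincaré inequalities tensorize. So there is a number $t_\alpha$ with

$$\int_{R_\alpha}|v_1-t_\alpha\phi_1|^2\le MQ_0(v).$$

The same holds for $v_2$ on the transposed rectangle, with a number $t_\alpha'$. The term with $\zeta_{\alpha\alpha}$ gives $|t_\alpha-t'_\alpha|^2\le MQ_0(v)$. Outside the rectangles belonging to $v_i$ we have $\omega_i=1$.

Let $Ut\in X$ be the interpolant of $\sum t_\alpha U_\alpha$. The interpolation error is at most $Mh|t|$ in $H^1$. We have shown that

$$\|v-Ut\|^2_{L^2}\le MQ_0(v)+Mh^2|t|^2.$$

The $U_\alpha$ are orthogonal in $L^2$, with norms at least $1/M$, so $|t|\le M\|Ut\|_{L^2}$. Let $Y_0$ be the $L^2$-orthogonal complement of the range of $U$ in $X$. For $v\in Y_0$ it follows that $\|v\|_{L^2}^2\le MQ_0(v)$. Then $\mu\|v\|^2\le Q_0(v)+M\|v\|_{L^2}^2\le MQ_0(v)$.

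*Passage to local functionals.* On $\sum t_\alpha U_\alpha$, the functionals

$$\int\zeta_{\alpha\alpha}(v_1/\phi_1)^j,\qquad\int\zeta_{\alpha\beta}\,\frac{v_1v_2}{\phi_1\phi_2}$$

take the values $t_\alpha^j$ and $t_\alpha t_\beta$. We have $v_1=\mathbf n_1\cdot v$, and the matrices $\mathbf n_l\mathbf n_l^T$ span the symmetric matrices. So these functionals, and also $\int Vv\cdot v$, are sums of integrals $\int w\,(\mathbf n_l\cdot v)^j$ with $w$ of moderate Lipschitz norm.

The pairs of triangles adjacent to the interior edges parallel to $\mathbf n_l$ tile $\Omega$, up to a set of area $O(Mh)$. The midpoint rule on these pairs turns each integral into a local functional, with error at most $Mh\|v\|^j$ on $X$. This defines $Q$, $\Lambda_\alpha^j$ and $\Lambda_{\alpha\beta}$, and preserves all the estimates. □

We next make the kernel exact and gain control of all polynomials on it. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree less than $D$ with no constant term. Let $|p|$ be the Euclidean norm of the coefficients of $p$.

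**LEMMA 4.3.** *There are a form $B=a+(\text{a quadratic local functional})$ and an isometry $N:\mathbb R^n\to X$ such that*

$$\ker B=N\mathbb R^n,\qquad B(y,y)\ge\|y\|^2/M\quad\text{for } y\in Y:=(N\mathbb R^n)^\perp.$$

*There is also a linear, degree-preserving map $p\mapsto\Lambda_p$ from $\mathcal P$ to local functionals, with $|\Lambda_p|\le M|p|$ and $\Lambda_p(N\xi)=p(\xi)$.*

*Proof.* Let $s_1(\xi),\dots,s_m(\xi)$ be all sums of between $1$ and $D-1$ coordinates of $\xi$, with repetitions allowed. Order them so that $s_\alpha=\xi_\alpha$ for $\alpha\le n$. The number $m$ is moderate. Apply Lemma 4.2, and put

$$S(t)=\sum_\alpha\big(t_\alpha-s_\alpha(t_1,\dots,t_n)\big)^2.$$

For a quadratic form $c(t)=\sum_{\alpha\le\beta}c_{\alpha\beta}t_\alpha t_\beta$, let $Q_c=Q+\sum c_{\alpha\beta}\Lambda_{\alpha\beta}$. If $|c|\le1/M$ with $M$ large enough, then $Q_c$ is still coercive on $Y_0$. Its Schur complement

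$$\Sigma_c(t)=\min_{y\in Y_0}Q_c(Ut+y,Ut+y)$$

is attained at $y=W_ct$, where $\|W_c\|\le M(r+|c|)$. We have $|\Sigma_0|\le Mr$ and $\partial\Sigma_c(t)/\partial c_{\alpha\beta}=\Lambda_{\alpha\beta}(Ut+W_ct)$. So the derivative of $c\mapsto\Sigma_c$ is the identity plus $O(M(r+|c|))$.

Let $\eta$ be the reciprocal of a large moderate number. Then $c\mapsto c+\eta S-\Sigma_c$ is a contraction with ratio $1/2$ near $0$. Its fixed point satisfies $\Sigma_c=\eta S$ and $|c|\le M(\eta+r)$, with $M$ independent of $\eta$. Put $B=Q_c$ and $U'=U+W_c$. For $y\in Y_0$,

$$B(U't+y,U't+y)=\eta S(t)+B(y,y).$$

Thus the kernel of $B$ is the range of $N_0\xi=U'(s_\alpha(\xi))_\alpha$, and $B(v,v)\ge(\eta/M)\operatorname{dist}(v,\ker B)^2$. Also $|\xi|/M\le\|N_0\xi\|\le M|\xi|$.

The polynomial $\Lambda_\alpha^j(N_0\xi)$ differs from $s_\alpha(\xi)^j$ by $O(M(\eta+r))$, again with $M$ independent of $\eta$. The polarization identity

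$$\xi_{i_1}\cdots\xi_{i_j}=\frac1{j!}\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\Big(\sum_{l\in I}\xi_{i_l}\Big)^j$$

therefore gives a linear, degree-preserving map $p\mapsto\tilde\Lambda_p$ with $|\tilde\Lambda_p\circ N_0-p|\le|p|/2$, once $\eta$ is small enough. Compose it with the inverse of $p\mapsto\tilde\Lambda_p\circ N_0$. Finally, make $N_0$ an isometry by a linear change of $\xi$. Since $D$ is fixed, all bounds remain moderate. □

### 4.2. Universality and hardness theorems

**THEOREM 4.4.** *Fix an even $D\ge4$ and $\gamma>0$. Let $L\ge1$, and let $P$ be a rational polynomial in $n\ge2$ variables, of degree at most $D-2$, with $P(0)=0$ and $\{P\le1\}\subset\{|x|\le2^L\}$. In time polynomial in $n$, $L$ and the length of $P$, one can compute a number $\Theta>0$ and an instance $(Z^\circ,\rho,\varepsilon)$ of the descent problem with the following properties.*

(a) *We have $k\le n^{C(D,\gamma)}$, and $\rho$ satisfies (1.3).*

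(b) *From any solution of the instance, one can compute in polynomial time a point $x$ with $P(x)\le2^{-L}$ and $|\nabla P(x)|\le2^{-L}$.*

(c) $\big|\min\mathcal H_\rho-\mathcal H_\rho(Z^\circ)-\Theta\min P\big|\le2^{-L}\Theta$.

**THEOREM 4.5.** *Fix $\gamma>0$ and consider only densities that satisfy (1.3).*

(i) *The descent problem is CLS-hard.*

(ii) *It is NP-hard to compute $\min\mathcal H_\rho$ to an accuracy given in binary.*

(iii) *For some $c=c(\gamma)>0$ and infinitely many $k$, there is a density for which $\mathcal H_\rho$ has at least $2^{k^c}$ distinct locally optimal CVTs.*

### 4.3. Proof of Theorem 4.4

*Step 1: the family of densities.* Take $B$, $N$, $Y$ and $\Lambda_p$ from Lemma 4.3, and define the convex function

$$F_*(v)=\tfrac12B(v,v)+h^2\sum_e(\ell_ev)^D.$$

For $p\in\mathcal P$ with $|p|\le\sqrt r$, apply Lemma 4.1 to the local functional $F_*+\Lambda_p-\frac12a$. Let $M_0$ be the radius that it provides. Choose a moderate $M_0'\ge M_0$ such that $F_*(N\xi+y)\ge F_*(N\xi)+1$ whenever $|\xi|\le M_0$, $y\in Y$ and $\|y\|=M_0'$. Take $M_2=M_0+M_0'$ and

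$$\mathcal D=\{N\xi+y:\ |\xi|\le M_0,\ y\in Y,\ \|y\|\le M_0'\}.$$

On $\mathcal D$, the normalized energy is $F_p=F_*+\Lambda_p+\mathcal R_p$. The remainder $\mathcal R_p$ is affine in $p$. Both it and its derivative in $p$ have $C^{D+2}$ norm at most $Mr$.

*Step 2: reduction to $n$ variables.* The functions $F_*$ and $F_p$ are strongly convex in $y$ with modulus $1/M$. Their minimizers $y_*(\xi)$ and $y_p(\xi)$ are interior, by the choice of $M_0'$. Denote the minimum values by $\Phi_*(\xi)$ and $\Phi_p(\xi)$.

Differentiating the equation $\partial_yF=0$ expresses the derivatives of the minimizer as polynomials in the derivatives of $F$ and in $(\partial_y^2F)^{-1}$. Hence all four functions have moderate $C^D$ norms, and

$$\|y_p-y_*\|_{C^D}+\|\Phi_p-\Phi_*\|_{C^D}\le M(r+|p|). \tag{4.3}$$

For the model $F_*$ we claim that

$$\|y_*(\xi)\|\le M|\xi|^{D-1},\qquad |\xi|^D/M\le\Phi_*(\xi)\le M|\xi|^D. \tag{4.4}$$

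The two upper bounds follow from $N\xi\in\ker B$ and strong convexity. For the lower bound, Hölder's inequality gives on $\mathcal D$

$$\mu\|v\|^2\le a(v,v)\le B(v,v)+Mh^2\sum_e(\ell_ev)^2\le MF_*(v)^{2/D}.$$

*Step 3: prescribing the Taylor polynomial.* Let $\mathcal J(p)\in\mathcal P$ consist of the terms of degrees $1$ to $D-1$ in the Taylor expansion of $\Phi_p$ at $0$. By (4.3) and (4.4), $|\mathcal J(0)|\le Mr$.

Since $y_p(\xi)$ is a minimizer, the derivative of $\Phi_p(\xi)$ in a direction $\dot p$ is $(\Lambda_{\dot p}+\partial_p\mathcal R_p\,\dot p)(N\xi+y_p(\xi))$. Therefore

$$\mathcal J'(p)=A+O(M\sqrt r),$$

where $A\dot p\in\mathcal P$ is the Taylor polynomial of $\Lambda_{\dot p}(N\xi+y_*(\xi))$. By (4.4), $A\dot p-\dot p$ is homogeneous of degree $D-1$ and depends only on the linear part of $\dot p$. So $(A-I)^2=0$ and $\|A^{-1}\|\le M$.

Increase $L$, if necessary, so that $|P|\le2^L$. Let $\sigma=2^{-C'(L+J)}$ with a large integer $C'=C'(D)$, and put

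$$\theta=\sigma^{D-1},\qquad p_*(\xi)=\theta P(\xi/\sigma).$$

Then $|p_*|\le2^L\sigma\le r$. The map $p\mapsto p+A^{-1}(p_*-\mathcal J(p))$ is a contraction of the ball $|p|\le\sqrt r$ with ratio $1/2$. From now on $p$ is its fixed point. Thus

$$\Phi_p(\xi)=\Phi_p(0)+\theta P(\xi/\sigma)+\Xi(\xi),$$

where $\Xi$ vanishes to order $D$ at $0$. By (4.3), the derivatives of order $D$ of $\Xi-\Phi_*$ are at most $M\sqrt r$. So $|\Xi-\Phi_*|\le M\sqrt r|\xi|^D$, and (4.4) gives

$$0\le\Xi(\xi)\le M|\xi|^D,\qquad|\nabla\Xi(\xi)|\le M|\xi|^{D-1}\qquad(|\xi|\le M_0).$$

*Step 4: the constant term.* Let $p_1$ be the linear part of $p$. We have $F_p(0)=0$ and $F_p'(0)=\Lambda_{p_1}$. Strong convexity gives

$$\|y_p(0)\|\le M|p_1|,\qquad -M|p_1|^2\le\Phi_p(0)\le0.$$

On the segment from $0$ to $y_p(0)$, the Hessian of $F_p$ is $B+O(M\sqrt r)$. Since $N\mathbb R^n=\ker B$, it follows that $\nabla\Phi_p(0)=p_1+O(M\sqrt r|p_1|)$. Hence $|p_1|\le2|\nabla\Phi_p(0)|\le2^{L+1}\sigma^{D-2}$. As $D\ge4$, this gives $|\Phi_p(0)|\le M4^L\sigma\theta$.

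We conclude that, for $|\sigma x|\le M_0$, the function $\tilde P(x)=\Phi_p(\sigma x)/\theta$ satisfies

$$-M4^L\sigma\le\tilde P(x)-P(x)\le M\sigma|x|^D,\qquad|\nabla\tilde P(x)-\nabla P(x)|\le M\sigma|x|^{D-1}. \tag{4.5}$$

*Step 5: decoding a solution.* Part (a) follows from Lemma 4.1(i). Put $\Theta=r^2h^4\theta$ and $\varepsilon=\sigma\Theta$, and let $Z$ solve the descent problem. By Lemma 4.1(ii), $Z=Z(rhv)$ with $v=N\xi+y\in\mathcal D$. Each generator is within $Mrh$ of its node, so $v$ and $x=\xi/\sigma$ can be read off from $Z$.

The energy condition gives $\tilde P(x)\le F_p(v)/\theta\le\sigma$. By (4.5), $P(x)\le M4^L\sigma$, and so $|x|\le2^L$.

The centroid condition and (1.1) give $\|F_p'(v)\|\le M\varepsilon/(rh^3)\le M\sigma\theta$. By strong convexity, $\|y-y_p(\xi)\|\le M\sigma\theta$, and therefore $|\nabla\Phi_p(\xi)|\le M\sigma\theta$. Now (4.5) gives $|\nabla P(x)|\le M2^{DL}\sigma$. This proves (b), with room to spare, when $C'$ is large.

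By Lemma 4.1(ii), $\min\mathcal H_\rho=\mathcal H_\rho(Z^\circ)+\Theta\min\tilde P$. The minimum of $P$ is attained in $|x|\le2^L$, so (c) also follows from (4.5).

*Step 6: running time.* The data in Lemma 4.2 are values of elementary functions. The rest of the construction consists of linear algebra with moderate condition numbers and two contractions with ratio $1/2$.

By Lemma 3.1 and (4.2), $F_p$ is a sum of $O(k)$ explicit rational functions of at most six variables each. To evaluate $\mathcal J(p)$, find $y_p(0)$ by gradient descent, which has a moderate condition number, and differentiate implicitly at most $D-1$ times. This takes $n^{O(D)}$ linear solves.

So $\rho$ and $N$ can be computed to any prescribed number of digits in polynomial time. Round the coefficients of the $f_e$ so that $\rho$ changes by at most $\varepsilon$ in $C^2$. Energies and centroids then change by $O(\varepsilon)$. The slack in Lemma 4.1(i) and Step 5 absorbs this error and the rounding of $x$. □

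### 4.4. Proof of Theorem 4.5

By [12], the following problem is CLS-complete. Given a quadratic polynomial $g$ and a tolerance $\eta'>0$ in binary, find $x\in[-1,1]^n$ such that, for all $i$,

$$x_i>-1\ \Rightarrow\ \partial_ig(x)\le\eta',\qquad x_i<1\ \Rightarrow\ \partial_ig(x)\ge-\eta'. \tag{4.6}$$

We may assume that $g(0)=0$ and that the absolute values of the coefficients of $g$ sum to at most $1$. Let $\eta=\min(\eta'/17,1/n)$ and $\tau=\eta^3$. Define

$$P(x,w)=g(x)+\sum_{i=1}^n\big[12e_i^2+\tau(w_i^2-1)\big],\qquad e_i=(1-x_i^2)w_i^2-1-x_i^2.$$

This polynomial has degree $8$. It vanishes at $x=0$, $w=(1,\dots,1)$, which we take as the origin in Theorem 4.4.

If $t=\max|x_i|\ge1$, then $P\ge12(1+t^2)^2-t^2-1>1$. So on $\{P\le1\}$ we have $|x_i|<1$ and $\sum(12e_i^2+\tau w_i^2)\le3$. Hence

$$\tfrac12\le(1-x_i^2)w_i^2\le\tfrac52,\qquad w_i^2\le3/\tau.$$

Theorem 4.4 thus applies with $D=10$. From any solution of the descent problem we obtain a point with $P\le1$ and $|\nabla P|\le\tau$. With $\nu_i=-24e_i$,

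$$\partial_{w_i}P=2w_i\big(\tau-\nu_i(1-x_i^2)\big),\qquad\partial_{x_i}P=\partial_ig+2\nu_ix_i(1+w_i^2).$$

Since $w_i^2\ge1/2$, the first formula gives $0<\nu_i(1-x_i^2)<2\tau$.

If $1-x_i^2\ge\eta$, the second formula gives $|\partial_ig|\le\tau+14\tau/\eta^2\le15\eta$. Otherwise it gives $\operatorname{sign}(x_i)\,\partial_ig\le\tau$, and we replace $x_i$ by its sign. These replacements move each coordinate by at most $\eta$, and so change each $\partial_ig$ by at most $2\eta$. The resulting point satisfies (4.6). This proves (i).

For (ii), let $x^*$ minimize $g$ on the cube. We have $\min P\ge g(x^*)-n\tau$. Taking $x=(1-\eta)x^*$ and all $e_i=0$ gives $\min P\le g(x^*)+4\eta$. The value $\mathcal H_\rho(Z^\circ)$ can be computed exactly. So by Theorem 4.4(c), $\min\mathcal H_\rho$ determines $g(x^*)$ to within $O(\eta)$. Let $g$ be the mean of $x_ix_j$ over the edges of a graph. For small $\eta$, this determines the maximum cut of the graph.

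For (iii), take $P=\sum_i\big[(x_i^2-1)^2-1\big]$ and $D=6$, and use the density of Step 3 without rounding. By (4.5), $\tilde P$ has a local minimizer near each of the $2^n$ points of $\{\pm1\}^n$. Since $y_p(\xi)$ minimizes over $y$, each of them gives a different local minimizer of $\mathcal H_\rho$. Finally, $n\ge k^c$ by Theorem 4.4(a). □

## 5. Conclusion

On a rhombus with fixed boundary generators, the quantity $h^{s-2}\|\rho-1\|_{C^s}$ separates two regimes. When it is below a small constant, the energy is uniformly convex near the hexagonal configuration, and the multilevel scheme converges at a rate independent of $k$. When it may grow like any positive power of $k$, the energy can reproduce arbitrary coercive polynomial landscapes of bounded degree, and accurate descent to a CVT is CLS-hard.

Several cases are not covered. The limit in Theorem 3.6 is shown to be globally optimal only when $s=0$. The hardness result needs exponentially small tolerances and the energy condition in the descent problem. It says nothing about a single smooth density, far from constant, as $k\to\infty$. That case, free boundaries and three dimensions remain open. For the last of these, the stability results for the BCC lattice in [1, 16] are a natural starting point.
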